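\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mp}{\mathcal{M}^+}
\newcommand{\TM}{\mathit{TM}}
\newcommand{\CVar}{\operatorname{CVar}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Extremal Risk Measures and Upper Probabilities:\\ Rounding and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a learning method aggregates its losses with a law invariant coherent risk
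measure, the values of that measure on events form an upper probability.
Fr\"ohlich and Williamson showed that among the risk measures sharing a concave
upper probability there is a smallest one, a translation equivariant variant of
the Marcinkiewicz norm, and a largest one, the Lorentz norm. We prove this
theorem directly from the axioms. For the lower bound we round the quantile
function down to a step function and average its cyclic shifts. The result takes
two values, so its risk is known exactly, and it only remains to let two Riemann
sums converge. This argument uses no duality, Kusuoka representation, Hardy lemma
or Fatou property. We also obtain short proofs of the Kusuoka representation and
of two accompanying results.
\end{abstract}

\section{Introduction}

A machine learning engineer who worries about rare large losses, or who distrusts
the training distribution, may replace the expected loss by a coherent risk
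measure \citep{artzner}. There are very many of these. One way to organize them
is to ask what risk $\phi(t)$ they assign to a unit loss that occurs with
probability $t$. The function $\phi$ describes an upper probability, and in the
theory of rearrangement invariant spaces it is called the \emph{fundamental
function}.

The main theorem of \citet{fw} says how much freedom remains once $\phi$ is
fixed. On nonnegative losses, every law invariant coherent risk measure $R$ with
the Fatou property and concave fundamental function $\phi$ satisfies
\[
  M_\phi\le \TM_\phi\le R\le\Lambda_\phi ,
\]
and $\TM_\phi$ and $\Lambda_\phi$ are themselves such risk measures. The bounds
by the Marcinkiewicz norm $M_\phi$ and the Lorentz norm $\Lambda_\phi$ are
classical \citep{kps,bs}. The sharp lower bound $\TM_\phi$ is the part that is
specific to risk measures. It has a precursor in the work of \citet{wk}, who
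start from a symmetric set of densities and derive inner and outer approximations
to it from its upper probability. Our subject is the proof of this theorem.

\subsection{Duality and Averaging}

Two routes to the lower bound are available. The one taken by \citet{fw} is dual.
It represents $R$ through its associate norm, which rests on the
Lorentz--Luxemburg theorem. It then reduces the representation to dual variables
of mean one, selects a sequence of them that nearly attains $\phi(t)$, and
compares each with a two-valued weight by Hardy's lemma.

The other route goes through the fact that conditioning on a finite partition
does not increase $R$. This fact contains the whole difficulty, so its proof has
to be counted. \citet[Section~II.4]{bs} obtain it by duality. Following
\citet{jst}, \citet{svindland} approximates the conditional expectation of a
bounded variable uniformly by averages of identically distributed copies, and
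\citet[Section~4]{glmx} carry this over to unbounded variables in Orlicz spaces.
One can also apply the strong law of large numbers to conditionally independent
copies and then use the Fatou property. The argument closest to ours is that of
\citet[Lemma~2.7]{kania}. He averages cyclic shifts of a bounded variable within
dyadic cells, proves convergence in $L^1$ by density, extracts an almost surely
convergent subsequence, and applies the Fatou property. Each of these averaging
proofs has to show that a sequence of functions converges, and then has to move
$R$ past the limit.

\subsection{Contributions}

We show that both of these steps can be dropped. First, we round the decreasing
rearrangement \emph{down} before shifting. By monotonicity the rounding needs no
error estimate, it disposes of unboundedness, and it makes the average of the
shifts exactly two-valued. Second, we evaluate $R$ on that average \emph{before}
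taking a limit, so that the only limit is one of real numbers.

Cyclic shifts are an old device. Besides their use above, they give the classical
Marcinkiewicz bound when applied to a step function on a single block
\citep[see][Section~II.4]{kps}. What we add is the one-sided argument on two
blocks, which yields $\TM_\phi$ in a few lines. The remaining ingredients, the
layer decomposition for the upper bound and the maximal formula for tail
integrals, are standard \citep[Chapter~II]{bs}. We prove them too, so that only
elementary measure theory is assumed.

Section~\ref{sec:norms} fixes the definitions and Section~\ref{sec:main} contains
the complete proof. Section~\ref{sec:further}, on which that proof does not
depend, recovers three more results of \citet{fw}.

\section{Rearrangement Invariant Function Norms}
\label{sec:norms}

We adopt the setting of \citet[Section~4]{fw}. Let $\mu$ be Lebesgue measure on
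$[0,1]$ and let $\Mp$ be the set of measurable $X\colon[0,1]\to[0,\infty]$,
identified almost everywhere. We use $0\cdot\infty=0$, and ``decreasing'' is meant
in the weak sense. Put
\[
  \mu_X(\lambda)\coloneqq\mu\{X>\lambda\},\qquad
  X^*(\omega)\coloneqq\inf\{\lambda\ge0:\mu_X(\lambda)\le\omega\},
  \quad \omega\in[0,1].
\]
Since $\mu_X$ is right-continuous,
\begin{equation}\label{eq:inverse}
  X^*(\omega)>\lambda\iff\omega<\mu_X(\lambda).
\end{equation}
Hence $X^*$ is decreasing, right-continuous and \emph{equimeasurable} with $X$,
that is, $\mu_{X^*}=\mu_X$. Also $X^*(0)=\esssup X$.

\begin{definition}
A map $R\colon\Mp\to[0,\infty]$ with $R(1)=1$ is a \emph{rearrangement invariant
(ri) function norm} if:
\begin{enumerate}[label=\textbf{R\arabic*.},ref=R\arabic*,itemsep=0pt]
\item\label{R1} $R$ is positively homogeneous and subadditive, and vanishes only
  at $0$;
\item\label{R2} $X\le Y$ implies $R(X)\le R(Y)$;
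\item\label{R3} $X_n\uparrow X$ implies $R(X_n)\uparrow R(X)$ (Fatou property);
\item\label{R4} $\E[X]\le CR(X)$ for some constant $C$ and all $X$;
\item\label{R5} $R(X)=R(Y)$ for equimeasurable $X$ and $Y$.
\end{enumerate}
Its \emph{fundamental function} is $\phi(t)\coloneqq R(\chi_E)$, where $\mu(E)=t$.
It is \emph{positive translation equivariant} (PTE) if $R(X+c)=R(X)+c$ whenever
$c\in\mR$ and $X,X+c\in\Mp$.
\end{definition}

It suffices to check PTE for $c\ge0$, since the roles of $X$ and $X+c$ can be
exchanged. The PTE ri function norms play the role of law invariant coherent risk
measures on nonnegative losses.

Let $\Phi$ be the set of concave $\phi\colon[0,1]\to[0,1]$ with $\phi(0)=0$ and
$\phi(1)=1$. Such a $\phi$ is increasing, satisfies $\phi(t)\ge t$, and is
continuous on $(0,1]$. It may jump at $0$. Define
\begin{align}
  M_\phi(X)&\coloneqq\sup_{0<t\le1}\frac{\phi(t)}{t}\int_0^tX^*\dd\mu,
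     \label{eq:M}\\
  \TM_\phi(X)&\coloneqq\sup_{0<t<1}\left\{\frac{\phi(t)}{t}\int_0^tX^*\dd\mu
     +\frac{1-\phi(t)}{1-t}\int_t^1X^*\dd\mu\right\},\label{eq:TM}\\
  \Lambda_\phi(X)&\coloneqq\phi(0+)X^*(0)+\int_0^1X^*\phi'\dd\mu
     =\int_0^\infty\phi(\mu_X(\lambda))\dd\lambda.\label{eq:L}
\end{align}
The two expressions in \eqref{eq:L} agree by \eqref{eq:inverse} and Tonelli's
theorem, because $\phi(s)=\phi(0+)+\int_0^s\phi'\dd\mu$ for $s>0$.

\section{The Smallest and the Largest Risk Measure}
\label{sec:main}

\begin{theorem}[{\citealp[Sections 4.5 and 4.8]{fw}}]\label{thm:main}
Let $\phi\in\Phi$, and let $R$ be any ri function norm with fundamental function
$\phi$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $R$ is PTE, then $\TM_\phi\le R$ on $\Mp$.
\item In any case, $M_\phi\le R\le\Lambda_\phi$ on $\Mp$.
\item $M_\phi$, $\TM_\phi$ and $\Lambda_\phi$ are ri function norms with
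  fundamental function $\phi$, and the last two are PTE.
\end{enumerate}
In particular $M_\phi\le\TM_\phi$, and $\TM_\phi$ and $\Lambda_\phi$ are the
smallest and the largest PTE ri function norm with fundamental function $\phi$.
\end{theorem}

The corresponding statements for the norms $\|X\|=R(|X|)$, and the embeddings of
the spaces with constant $1$, follow by inserting $|X|$.

\subsection{Rounding and Averaging}

Given $X\in\Mp$ and an interval $I=(u,v]\subseteq(0,1]$, let $h=(v-u)/n$ and
\[
  s_n(I)\coloneqq\frac1n\sum_{k=1}^nX^*(u+kh).
\]
As $X^*$ is decreasing,
$\int_{u+h}^vX^*\dd\mu\le(v-u)s_n(I)\le\int_u^vX^*\dd\mu$. Therefore, whether or
not the integral is finite,
\begin{equation}\label{eq:riemann}
  s_n(I)\longrightarrow\frac1{\mu(I)}\int_IX^*\dd\mu\qquad(n\to\infty).
\end{equation}

\begin{lemma}\label{lem:average}
Let $R$ be an ri function norm and let $I_1,\dots,I_m$ be intervals as above that
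partition $(0,1]$. Then for all $X\in\Mp$ and $n\ge1$,
\[
  R\Big(\sum_{j=1}^m s_n(I_j)\chi_{I_j}\Big)\le R(X).
\]
\end{lemma}

\begin{proof}
Cut each $I_j$ into $n$ cells of equal length. Let $S_0$ be the step function
whose value on a cell is that of $X^*$ at the right endpoint, so $S_0\le X^*$.
Form $S_r$ by shifting the $n$ values within each $I_j$ cyclically by $r$ places.
Then $S_r$ is equimeasurable with $S_0$, so $R(S_r)=R(S_0)\le R(X^*)=R(X)$. As $r$
runs from $0$ to $n-1$, each cell of $I_j$ receives each of the $n$ values once.
Thus
\[
  \frac{S_0+\dots+S_{n-1}}{n}=\sum_{j=1}^m s_n(I_j)\chi_{I_j},
\]
and the claim follows from \ref{R1}.
\end{proof}

\subsection{The Lower and Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
We may assume $R(X)<\infty$. Then $X$ is finite almost everywhere, because
$cR(\chi_{\{X=\infty\}})\le R(X)$ for all $c>0$, and so $X^*$ is finite on
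$(0,1]$. Fix $0<t<1$ and put $a_n=s_n((0,t])$ and $b_n=s_n((t,1])$. We have
$a_n\ge b_n\ge0$, so Lemma~\ref{lem:average} and PTE give
\begin{equation}\label{eq:key}
  R(X)\ \ge\ R\big(b_n+(a_n-b_n)\chi_{(0,t]}\big)
      \ =\ \phi(t)\,a_n+(1-\phi(t))\,b_n .
\end{equation}
By \eqref{eq:riemann}, the right-hand side tends to the $t$-th term in
\eqref{eq:TM}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
For the lower bound, keep only the first block. For $0<t\le1$,
Lemma~\ref{lem:average} and \ref{R2} give
$R(X)\ge R(a_n\chi_{(0,t]})=\phi(t)a_n$, which tends to the $t$-th term in
\eqref{eq:M}.

For the upper bound, the functions
$X_n=2^{-n}\sum_{k=1}^{n2^n}\chi_{\{X>k2^{-n}\}}$ increase to $X$. Since
$\phi\circ\mu_X$ is decreasing,
\[
  R(X_n)\le2^{-n}\sum_{k=1}^{n2^n}\phi\big(\mu_X(k2^{-n})\big)
        \le\int_0^\infty\phi(\mu_X(\lambda))\dd\lambda .
\]
Now apply \ref{R3}.
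\end{proof}

\subsection{Attainment of the Bounds}

It remains to check the axioms for the three functionals. All three are built
from the tail integrals $K_t(X)\coloneqq\int_0^tX^*\dd\mu$, which satisfy the
classical formula
\begin{equation}\label{eq:K}
  K_t(X)=\max_{\mu(A)=t}\int_AX\dd\mu .
\end{equation}
Indeed, if $\mu(A)=t$, then
\[
  \int_AX\dd\mu=\int_0^\infty\mu(A\cap\{X>\lambda\})\dd\lambda
  \le\int_0^\infty\min\{t,\mu_X(\lambda)\}\dd\lambda=K_t(X).
\]
For $c=X^*(t)$ we have $\mu\{X>c\}\le t\le\mu\{X\ge c\}$, so some $A$ of measure
$t$ lies between these two sets. This $A$ contains or is contained in each
$\{X>\lambda\}$, and hence gives equality.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
By \eqref{eq:K}, $K_t$ is positively homogeneous and subadditive and satisfies
\ref{R2} and \ref{R3}. So does $\esssup$. These properties pass to nonnegative
combinations, to integrals and to suprema. Put $\beta_t=(1-\phi(t))/(1-t)$, so
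that $0\le\beta_t\le1\le\phi(t)/t$, and put $\tau(r)=\mu\{\phi'>r\}$. Then
\begin{gather*}
  M_\phi=\sup_{0<t\le1}\frac{\phi(t)}tK_t,\qquad
  \TM_\phi=\sup_{0<t<1}\Big\{\beta_tK_1+\Big(\frac{\phi(t)}t-\beta_t\Big)K_t\Big\},\\
  \Lambda_\phi=\phi(0+)\esssup+\int_0^\infty K_{\tau(r)}\dd r ,
\end{gather*}
the last by Tonelli's theorem, as $\phi'$ is decreasing. So all three functionals
have these properties. From $\phi(t)\ge t$ we see that each is at least $\E[X]$:
let $t\uparrow1$ in \eqref{eq:M} and \eqref{eq:TM}, and use the last expression in
\eqref{eq:L}. This completes \ref{R1} and \ref{R4}, and \ref{R5} is clear.

For $c\ge0$ we have $(X+c)^*=X^*+c$ on $[0,1)$. The weights on $X^*$ have total
mass one in \eqref{eq:L} and in each term of \eqref{eq:TM}. Hence $\Lambda_\phi$
and $\TM_\phi$ are PTE.

Finally, let $X=\chi_E$ with $\mu(E)=s>0$. Then $\Lambda_\phi(X)=\phi(s)$. The
$t$-th term in \eqref{eq:M} is $\psi_t(s)\coloneqq\phi(t)\min\{s/t,1\}$. The
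$t$-th term in \eqref{eq:TM} is $\phi_t(s)$, where $\phi_t$ is the polygon through
$(0,0)$, $(t,\phi(t))$ and $(1,1)$. As $\phi$ is concave and increasing, both
terms are at most $\phi(s)$. Equality holds at $t=s$, and
$\phi_t(1)=\phi(1)$ for every $t$. So all three fundamental functions equal
$\phi$, which for $s=1$ includes the normalization.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:general}
The proofs of the two lower bounds use neither the Fatou property nor concavity
of $\phi$. The second point matters because a coherent risk measure can have a
nonconcave fundamental function \citep[Remark~4.2]{kania}. Let $\phi$ be the
fundamental function of an arbitrary PTE ri function norm. The lower bounds,
applied to indicators, give $\phi(s)\ge s$ and $\phi_t\le\phi$; this is the
star-shapedness condition of \citet{wk}. Together with $\phi\le1$, it is all that
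the proof of (c) uses for $\TM_\phi$. Hence $\TM_\phi$ is the smallest PTE ri
function norm with fundamental function $\phi$ whenever there is any.
\end{remark}

\begin{example}
For $\phi(t)=2t-t^2$ we have $\beta_t=1-t$ and $\phi(t)/t-\beta_t=1$. For
integrable $X$, \eqref{eq:K} gives
\[
  \TM_\phi(X)=\E[X]+\sup_{0<\mu(A)<1}\int_A(X-\E[X])\dd\mu
             =\E\big[\max\{X,\E[X]\}\big].
\]
This is the Dutch risk measure \citep{dutch}, whose minimality was observed by
\citet{fw}.
\end{example}

\section{Representation, Collapse and Interpolation}
\label{sec:further}

The representation from which the dual proof starts is itself a consequence of
Lemma~\ref{lem:average}. Write $\CVar_{1-t}\coloneqq K_t/t$ for the conditional
value at risk, and $R'(Y)\coloneqq\sup\{\int_0^1Z^*Y^*\dd\mu:R(Z)\le1\}$ for the
associate norm.

\begin{theorem}[{\citealp{kusuoka}; \citealp[Sections 4.6 and 4.7]{fw}}]
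\label{thm:kusuoka}
An ri function norm $R$ is PTE if and only if
\begin{equation}\label{eq:rep}
  R(X)=\sup\left\{\int_0^1X^*Y^*\dd\mu:\ Y\in\Mp,\ \E[Y]=R'(Y)=1\right\}
  \qquad\forall X\in\Mp.
\end{equation}
In that case $R$ is a supremum of finite convex combinations of the functionals
$\CVar_\alpha$, $0\le\alpha<1$.
\end{theorem}

We prove this in Appendix~\ref{app:kusuoka}. The argument for \eqref{eq:rep} in
\citet[Appendix~A.2]{fw} ends with a strict inequality that would require
$\sup\{\E[Y]:\E[Y]<1,\ R'(Y)\le1\}<1$. The constants $Y=1-\delta$ show that this
supremum equals $1$, so our proof also repairs that step.

Next we determine when the fundamental function leaves no freedom at all.

\begin{corollary}[{\citealp[Section 4.8]{fw}}]\label{cor:collapse}
For $\phi\in\Phi$, we have $M_\phi=\Lambda_\phi$ if and only if
$\phi(s)=\min\{s/t,1\}$ for some $t\in(0,1]$, or $\phi=\chi_{(0,1]}$. The only ri
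function norm with fundamental function $\phi$ is then $\CVar_{1-t}$ or $\esssup$,
respectively.
\end{corollary}

A single test function suffices; see Appendix~\ref{app:collapse}.

Lastly, consider combinations of two norms. A \emph{normalized interpolation
functor} $\mathcal F$ assigns an intermediate space to each Banach pair, in such a
way that a linear map between pairs which is a contraction on both components is
a contraction between the assigned spaces. Let $a\mR$ be the real line with norm
$a|\cdot|$, and let $\phi_{\mathcal F}(a,b)$ be the norm of $1$ in
$\mathcal F(a\mR,b\mR)$.

\begin{corollary}[{\citealp[Section 5.3]{fw}}]\label{cor:interpolation}
Let $\mathcal X_0,\mathcal X_1$ be the spaces defined by two ri function norms on
$[0,1]$ with fundamental functions $\theta_0,\theta_1$. If $\mu(E)=t>0$, then
\[
  \|\chi_E\|_{\mathcal F(\mathcal X_0,\mathcal X_1)}
  =\phi_{\mathcal F}(\theta_0(t),\theta_1(t)).
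\]
\end{corollary}

This is shown in Appendix~\ref{app:interpolation}.

\section{Conclusion}

An upper probability fixes a coherent risk measure on all losses with two values.
Both ends of the range of compatible risk measures come from subadditivity.
Splitting a loss into indicators gives the Lorentz norm as an upper bound.
Averaging rounded copies of the loss until only two values remain gives
$\TM_\phi$ as a lower bound. Neither direction needs a dual representation.

\appendix
\section{Proofs for Section~\ref{sec:further}}

\subsection{Proof of Theorem~\ref{thm:kusuoka}}\label{app:kusuoka}

The finite-dimensional step below is the known discrete Kusuoka representation
(\citealp{nr}; \citealp[Lemma~2.5]{kania}), and \citet{kania} passes from it to
bounded variables by dyadic approximation. Lemma~\ref{lem:average} lets us pass
to all of $\Mp$.

\begin{proof}
The right-hand side of \eqref{eq:rep} is PTE because $\E[Y]=1$, and it is at most
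$R(X)$ because $R'(Y)=1$. So assume that $R$ is PTE, fix $X$, and let us prove the
reverse inequality.

For $N=2^\ell$ let $I_j=((j-1)/N,j/N]$ and $x_j=\min\{X^*(j/N),\ell\}$. The
functions $X_\ell=\sum_jx_j\chi_{I_j}$ increase to $X^*$ almost everywhere, so
$R(X_\ell)\uparrow R(X)$. For $v\in\mR^N$ put
\[
  \rho(v)\coloneqq R\Big(\sum_j(v_j+c)\chi_{I_j}\Big)-c ,
  \qquad c\ge\max_j|v_j| .
\]
By PTE this does not depend on $c$. The function $\rho$ is finite, sublinear,
monotone and invariant under permutations. A finite sublinear function on $\mR^N$
has a supporting linear form at every point, so there is $p\in\mR^N$ with
$p\cdot v\le\rho(v)$ for all $v$ and $p\cdot x=\rho(x)$. Testing with $v=-e_j$ and
$v=\pm(1,\dots,1)$ shows that $p$ is a probability vector. We may take $p$
decreasing: sorting it preserves the inequality by symmetry, and cannot lower
$p\cdot x$ because $x$ is decreasing.

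Let $Y=N\sum_jp_j\chi_{I_j}$, so that $Y=Y^*$ and $\E[Y]=1$. If $R(Z)\le1$, then
Lemma~\ref{lem:average} applied to $Z$ yields
\[
  \sum_jp_js_n(I_j)\le R\Big(\sum_js_n(I_j)\chi_{I_j}\Big)\le1 .
\]
By \eqref{eq:riemann}, $\int_0^1Z^*Y\dd\mu\le1$, with equality for $Z=1$. Hence
$R'(Y)=1$. Moreover $\int_0^1X^*Y\dd\mu\ge p\cdot x=R(X_\ell)$, and
$\ell\to\infty$ gives \eqref{eq:rep}.

The functions $Y$ constructed in this way, for all $X$ and $\ell$, thus suffice in
\eqref{eq:rep}. For each of them, with $p_{N+1}=0$,
\[
  \int_0^1Z^*Y\dd\mu=\sum_{k=1}^Nk(p_k-p_{k+1})\CVar_{1-k/N}(Z)
  \qquad\forall Z\in\Mp,
\]
and the coefficients are nonnegative and sum to one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:collapse}}\label{app:collapse}

\begin{proof}
If $\phi(s)=\min\{s/t,1\}$, then $\Lambda_\phi=K_t/t\le M_\phi$. If
$\phi=\chi_{(0,1]}$, then $\Lambda_\phi=\esssup=\sup_tK_t/t=M_\phi$. In both cases
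Theorem~\ref{thm:main} gives equality and uniqueness.

Conversely, take $X(\omega)=1-\omega$ and put $\psi_0=\phi(0+)\chi_{(0,1]}$. Then
\[
  \Lambda_\phi(X)=\int_0^1\phi\dd\mu,\qquad
  M_\phi(X)=\sup_{0<t\le1}\phi(t)\Big(1-\frac t2\Big)
           =\max_{0\le t\le1}\int_0^1\psi_t\dd\mu .
\]
The maximum exists because the last integral is continuous in $t$. Now
$\psi_t\le\phi$, and both functions are continuous on $(0,1]$. So
$M_\phi(X)=\Lambda_\phi(X)$ forces $\phi=\psi_t$ for some $t\in[0,1]$, and
$\phi(1)=1$ gives the stated forms.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:interpolation}}\label{app:interpolation}

\begin{proof}
We use the standard retract argument \citep[see][Section~6.4]{bl}. Let
$Jc=c\chi_E$ and $PX=t^{-1}\int_EX\dd\mu$. For $i=0,1$, the map
$J\colon\theta_i(t)\mR\to\mathcal X_i$ is an isometry. The map
$P\colon\mathcal X_i\to\theta_i(t)\mR$ is a contraction, since
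\[
  \theta_i(t)|PX|\le\theta_i(t)K_t(|X|)/t\le\|X\|_{\mathcal X_i}
\]
by \eqref{eq:K} and the lower bound in Theorem~\ref{thm:main}(b), which needs no
concavity (Remark~\ref{rem:general}). Both maps remain contractions after applying
$\mathcal F$. As $J1=\chi_E$ and $P\chi_E=1$, the elements $\chi_E$ and $1$ have
the same norm.
\end{proof}

\end{document}
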